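# A short analysis of stochastic optimistic planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Szörényi, Kedenburg and Munos introduced StOP, an algorithm for planning in a discounted Markov decision process with a generative model, and bounded its sample complexity in terms of the near-optimal policies at the initial state. We give a short proof of their theorem. It rests on one one-sided Hoeffding bound per policy, one inequality valid in every round, and one exponential moment of the total number of samples.

The published statement needs a correction: it overlooks the samples drawn for the children of the policies that StOP expands, and is false as printed. We prove the published bound for the samples it does count. We also prove it for all samples, with the same constants and confidence, once these children are included.

## 1 Introduction

### 1.1 Problem formulation

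Consider a Markov decision process (MDP) with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Each state has at most $K$ actions, and each state-action pair has at most $N$ possible next states. A planner is given a state $x_0$, an accuracy $\epsilon>0$ and a risk $\delta\in(0,1)$. It sees the MDP only through a *generative model*, which answers a state-action query with a fresh *sample*, consisting of a reward and a next state.

The planner should return, with probability at least $1-\delta$, an action whose value at $x_0$ is within $\epsilon$ of the optimum. Its *sample complexity* is the number of samples it draws.

### 1.2 Related work

Sparse sampling [2] solves this problem with a uniform look-ahead tree, so its cost does not adapt to the MDP. Optimistic planners that do adapt were given for deterministic systems [3], for open-loop policies [4], and for known transition probabilities [5]. StOP [1] removes these restrictions. The later algorithms TrailBlazer [6], MDP-GapE [7] and LUCB-T [8] also have problem-dependent guarantees, in terms of other complexity measures. The only proof of the StOP bound that we know is the original one.

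The closest work is therefore [1]. From it we take the algorithm, the quantities in the bound, and the plan of first confining the search to a deterministic set of policies and then counting samples. The grouping of rarely visited nodes in Lemma 6 is also theirs.

Our tools are standard. Controlling the best arm from one side and the other arms from the opposite side is common in best-arm identification (see e.g. [9]). Comparing two candidates through the wider of their confidence intervals comes from UGapE [10], and is used for tree search in [1, 7, 11]. Lemma 5 is a Chernoff bound [12]. What is new is the way these tools are applied to StOP.

### 1.3 The main results of the paper

We prove the consistency of StOP and its explicit sample complexity bound. The latter gives the rate

$$(1/\epsilon)^{2+\frac{\ln\kappa}{\ln(1/\gamma)}+o(1)},\tag{1}$$

where $\kappa\le KN$ depends on the problem. Each part of the original argument becomes shorter.

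- **Confidence bounds.** We need only one tail per policy, where [1] uses both. The risks set by the algorithm then add up to exactly $\delta$.
- **Expanded policies.** In [1] these are controlled by a lemma on depths and two chains of seven and eleven steps. Here everything is read off the one-line inequality (4).
- **Counting.** In [1], Bernstein's inequality is applied to every frequently visited node, and in two different regimes to every group of rarely visited nodes. We sum over the independent sample trees instead. One deviation bound for the total suffices, and it follows from $2^z\le1+z$ on $[0,1]$.

Theorem 2 of [1] cannot be proved word for word, as Section 4 shows. Our Theorem 2 gives both the statement that the argument of [1] addresses and the corrected bound on all samples. Corollary 3 bounds all samples in terms of the original set of policies.

### 1.4 The structure of the paper

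Section 2 recalls the algorithm, and Section 3 states the results. Section 4 explains the correction, and Section 5 concludes. Appendices A and B contain the whole proof of the two theorems. Appendix C proves the corollary and treats the worst case.

## 2 StOP: Stochastic Optimistic Planning

### 2.1 Planning trees and trajectories

The *planning tree* alternates between *action nodes*, labeled by states, and *transition nodes*, labeled by actions. Its root is an action node labeled $x_0$. The depth $d(s)$ of a node $s$ is the number of transition nodes on the path from the root to $s$, including $s$ itself. We write $p(s)$ for the product of the transition probabilities along this path.

An action node of depth $j$ has $K_j\le K$ children, one per action, and $K_0\ge2$. A transition node has $N$ children, one per next state, some possibly of probability zero.

A *policy* of depth $d\ge1$ is a rooted subtree that keeps one child of each of its action nodes of depth less than $d$, keeps all children of its transition nodes, and ends at action nodes of depth $d$. There are $M_d:=\prod_{j<d}K_j^{N^j}$ such policies. The *children* of a policy are its extensions by one level. Its value is $v(\Pi):=\mathbb E\sum_{t<d}\gamma^tr_t$, where the $r_t$ are the rewards along a random trajectory of $\Pi$. Infinite policies are defined in the same way.

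Let $v(u)$ be the best value of an infinite policy starting with action $u$. Fix an optimal infinite policy $\Pi^*$, with first action $u^*$ and value $v^*$. Let $\Pi_d^*$ be its truncation to depth $d$, and put $w_d:=\gamma^d/(1-\gamma)$. Since rewards lie in $[0,1]$,

$$v(\Pi^*_d)+w_d\ge v^*,\qquad\text{and}\qquad v(\Pi)\le v(u)\le v^*\ \text{ if $\Pi$ starts with $u$.}\tag{2}$$

### 2.2 The algorithm

StOP assigns a lower bound $\nu(\Pi)$ and an upper bound $b(\Pi)$ to each policy it *evaluates*. These are defined below.

**Algorithm StOP** [1]

1. Evaluate the $K_0$ policies of depth 1 and make them *active*.
2. For each action $u$, let $\Pi_u$ maximize $b$ among the active policies starting with $u$. Among the $\Pi_u$, let $\Pi^\dagger$ have the largest $b$ and $\Pi^{\dagger\dagger}$ the second largest. Call these two the *candidates*.
3. If $\nu(\Pi^\dagger)+\epsilon\ge b(\Pi^{\dagger\dagger})$, return the first action of $\Pi^\dagger$.
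4. Otherwise *expand* the shallower candidate ($\Pi^\dagger$ if the depths are equal): deactivate it, then evaluate and activate its children. Go to step 2.

#### 2.2.1 Number and length of trajectories

Let $d^*$ be the least positive integer with $6w_{d^*}\le\epsilon$, and set

$$\delta_d:=\frac{\delta}{d^*M_d},\qquad m_d:=\left\lceil\frac{\ln(1/\delta_d)}2\,(\gamma^{-d}-1)^2\right\rceil,\qquad c_d:=\frac{1-\gamma^d}{1-\gamma}\sqrt{\frac{\ln(1/\delta_d)}{2m_d}}.$$

Then $m_d$ is nondecreasing and $c_d\le w_d$. For $\Pi$ of depth $d$, let $\hat v(\Pi)$ be the average return of $m_d$ trajectories, and put

$$\nu(\Pi):=\hat v(\Pi)-c_d,\qquad b(\Pi):=\hat v(\Pi)+c_d+w_d.$$

Thus $b(\Pi)-\nu(\Pi)\le3w_d$. As in footnote 6 and the analysis of [1], the risk $\delta_d$ is indexed by the depth of the policy being evaluated.

#### 2.2.2 Samples and sample trees

Trajectories are shared between policies. For each $i\ge1$ and each transition node $s$, draw in advance an independent sample for $s$, denoted $(i,s)$. The *sample tree* $\mathcal T_i$ contains the root, all children of its action nodes, and the drawn child of each of its transition nodes. These trees are independent and identically distributed, and $\mathbb P[s\in\mathcal T_i]=p(s)$.

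The $i$-th trajectory of $\Pi$ is the path $\Pi\cap\mathcal T_i$. StOP calls the generative model when it reads a sample $(i,s)$ for the first time. Drawing the samples in advance does not change the law of the run, and it defines $\nu$ and $b$ for all policies, evaluated or not.

## 3 Analysis

**Theorem 1.** *StOP always terminates. With probability at least $1-\delta$, the action $u$ it returns is $\epsilon$-optimal, that is, $v(u)\ge v^*-\epsilon$.*

The sample complexity bound needs more notation. Let $v_2:=\max_{u\ne u^*}v(u)$. A policy $\Pi$ of depth $d$ belongs to the set $\mathcal P^\epsilon$ of [1] if either

- $\Pi$ does not start with $u^*$, and $v(\Pi)\ge v^*-6w_d+\epsilon$; or
- $\Pi$ starts with $u^*$, and both $v(\Pi)+3w_d\ge v^*$ and $v_2\ge v(\Pi)-6w_d+\epsilon$ hold.

In both cases $\epsilon\le9w_d$, so $\mathcal P^\epsilon$ is finite. Let $\mathcal P^\epsilon_+$ consist of the policies of depth 1 and the children of the members of $\mathcal P^\epsilon$.

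Now let $\mathcal P$ be any finite set of policies, and let $\mathcal S$ be the set of their nodes. For $s\in\mathcal S$, let $\ell(s)$ be the largest depth of a policy in $\mathcal P$ containing $s$, and put $m(s):=m_{\ell(s)}$. None of $p$, $\ell$ and $m$ increases along a path from the root.

Let $\mathcal N$ be the least positive integer such that at most $\mathcal N$ nodes of $\mathcal S$ satisfy

$$p(s)m(s)\ge\tfrac83\Lambda,\qquad\text{where }\Lambda:=\ln(2\mathcal N/\delta).$$

Call these nodes *heavy* and the other nodes of $\mathcal S$ *light*. If any node is heavy, so is the root. If none is and $\mathcal P\neq\emptyset$, we declare the root heavy. Either way, the set $\mathcal S^*$ of heavy nodes has at most $\mathcal N$ elements.

For $s\in\mathcal S^*$, let $p^\circ(s)$ be the sum of $p(s')$ over the light children $s'$ of $s$, and define

$$B(s):=\begin{cases}0&\text{if }p^\circ(s)m(s)\le\delta/(2\mathcal N),\\ \max\{6\Lambda,\ 2p^\circ(s)m(s)\}&\text{otherwise,}\end{cases}\qquad G(s):=\sum_{d=d(s)+1}^{\ell(s)}\ \prod_{j=d(s)}^{d-1}K_j.$$

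In a sample tree containing $s$, exactly $G(s)$ transition nodes of depth at most $\ell(s)$ lie strictly below $s$. The bound of [1] is the following expression, taken at $\mathcal P=\mathcal P^\epsilon$:

$$\Phi(\mathcal P):=\sum_{s\in\mathcal S^*}\big(2p(s)m(s)+B(s)G(s)\big).\tag{3}$$

Besides the convention on the root, we have fixed two details. First, [1] defines $B$ at transition nodes but sums it over all heavy nodes. We use the same formula at action nodes, and Remark 7 covers the other reading. Second, [1, Theorem 2] prints $K_{j+1}$ for $K_j$ in $G$. Our index matches the numbering with $K_0$ at the root, and the two agree when $K_j$ is constant.

**Theorem 2.** *Each of the following holds with probability at least $1-2\delta$.*

*(a) StOP returns an $\epsilon$-optimal action, and the trajectories of the policies it expands contain at most $\Phi(\mathcal P^\epsilon)$ distinct samples.*

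*(b) StOP returns an $\epsilon$-optimal action after drawing at most $\Phi(\mathcal P^\epsilon_+)$ samples in total.*

The total can also be bounded without enlarging $\mathcal P^\epsilon$.

**Corollary 3.** *Let $\rho$ be a positive integer with $m_{d+1}\le\rho m_d$ for $1\le d<d^*$. With probability at least $1-(1+\rho)\delta$, StOP returns an $\epsilon$-optimal action after drawing at most $K_0m_1+(1+K)\rho\,\Phi(\mathcal P^\epsilon)$ samples. If $K_0\ge K_1\ge\cdots$, one may take $\rho=\lceil(1+N)(1+1/\gamma)^2\rceil$.*

Finally, put $\kappa:=\limsup_{\epsilon\to0}\big(\epsilon^2\Phi(\mathcal P^\epsilon_+)\big)^{1/d^*}$. This is the construction of [1], where the two terms of (3) are treated separately. By definition $\Phi(\mathcal P_+^\epsilon)\le\epsilon^{-2}(\kappa+o(1))^{d^*}$. Since $d^*=\ln(1/\epsilon)/\ln(1/\gamma)+O(1)$, Theorem 2(b) gives the rate (1). For nonincreasing $K_j$ and nonempty $\mathcal P^\epsilon$, Corollary 3 likewise gives (1), at its own confidence level, with $\kappa$ computed from $\mathcal P^\epsilon$.

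## 4 The need for a correction

Theorem 2 of [1] asserts that $\Phi(\mathcal P^\epsilon)$ bounds the total number of samples. Its proof shows that the expanded policies lie in $\mathcal P^\epsilon$, and then treats all evaluated policies as members of $\mathcal P^\epsilon$. The following two examples show that this step cannot be repaired.

**No algorithm meets the printed bound.** Take $\gamma=1/20$ and $\epsilon=1/2$. Then $\epsilon>9w_1$, so for every MDP the set $\mathcal P^\epsilon$ is empty and the bound is zero. Suppose that one of two initial actions pays 1 and all other rewards are 0. Without samples, no planner finds that action with probability above $1/2$ in both of the possible cases.

**StOP violates it for arbitrarily small $\epsilon$.** Take $N=1$, $K_0=2$, $K_j=1$ for $j\ge1$, and zero rewards. Let $\gamma<1/7$ and $\epsilon=7w_{D+1}$. Then $\mathcal P^\epsilon$ consists of the policies of depth at most $D$. For large $D$ all $4D+1$ of their nodes are heavy, so $\Phi(\mathcal P^\epsilon)=2(4D+1)m_D$.

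When StOP terminates, $w_D>\epsilon\ge b(\Pi^{\dagger\dagger})-\nu(\Pi^\dagger)\ge w_d$, where $d$ is the depth of $\Pi^{\dagger\dagger}$. Hence $d>D$, and every run draws at least $(D+1)m_{D+1}$ samples. As $D\to\infty$, the ratio of this number to $\Phi(\mathcal P^\epsilon)$ tends to $1/(8\gamma^2)>6$.

## 5 Concluding remarks

The distinction between heavy and light nodes is needed only to recover the form of (3). Let $A$ be the set of all transition nodes of the policies in $\mathcal P_+^\epsilon$, and let $L$ be the largest number of them that one sample tree can contain. Lemmas 4 and 5 show directly that, with probability at least $1-2\delta$, StOP is correct and draws at most

$$\frac1{\ln2}\Big(\sum_{s\in A}p(s)m(s)+L\ln\frac1\delta\Big)$$

samples. Like the original analysis, ours requires finite $N$. We have not considered running time.

## A Proof of the consistency result (Theorem 1)

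We use Hoeffding's inequality [13]. If $\hat v$ is the average of $m$ independent variables in $[0,a]$, each with mean $v$, then each of $\hat v-v$ and $v-\hat v$ exceeds $a\sqrt{\ln(1/\eta)/(2m)}$ with probability at most $\eta$.

Suppose that a policy of depth $d$ is expanded. Both candidates then have depth at least $d$, so both satisfy $b-\nu\le3w_d$. Since the test in step 3 failed,

$$b(\Pi^\dagger)\ \ge\ b(\Pi^{\dagger\dagger})\ >\ \nu(\Pi^\dagger)+\epsilon\ \ge\ b(\Pi^\dagger)-3w_d+\epsilon.\tag{4}$$

Comparing the two ends gives $3w_d>\epsilon$, so $d<d^*$. No policy is expanded twice. Therefore StOP terminates, and every active policy has depth at most $d^*$.

Let $\mathcal E$ be the event that, for every $d\le d^*$,

$$b(\Pi^*_d)\ge v^*,\qquad\text{and}\qquad\nu(\Pi)\le v(\Pi)\ \text{ for every policy $\Pi\neq\Pi_d^*$ of depth $d$.}$$

This is one condition per policy. By Hoeffding's inequality and (2), each fails with probability at most $\delta_d$. Hence $\mathbb P[\mathcal E]\ge1-\sum_{d\le d^*}M_d\delta_d=1-\delta$.

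An expanded policy is replaced by all its children, so some truncation of $\Pi^*$ is always active. On $\mathcal E$, every round therefore has

$$b(\Pi^\dagger)\ge b(\Pi_{u^*})\ge v^*.\tag{5}$$

If $\mathcal E$ holds and StOP returns $u\ne u^*$, then

$$v(u)\ge v(\Pi^\dagger)\ge\nu(\Pi^\dagger)\ge b(\Pi^{\dagger\dagger})-\epsilon\ge b(\Pi_{u^*})-\epsilon\ge v^*-\epsilon.\qquad\square$$

## B Proof of the sample complexity (Theorem 2)

**Lemma 4.** *On $\mathcal E$, every expanded policy belongs to $\mathcal P^\epsilon$. Consequently, every evaluated policy belongs to $\mathcal P^\epsilon_+$.*

*Proof.* Let $\Pi$ be expanded, with depth $d$. By (4) and (5), any candidate $\Pi'$ not starting with $u^*$ satisfies

$$v(\Pi')\ge\nu(\Pi')\ge b(\Pi')-3w_d>v^*-6w_d+\epsilon.$$

If $\Pi$ does not start with $u^*$, take $\Pi'=\Pi$ and we are done.

Otherwise $\Pi=\Pi_{u^*}$. Taking $\Pi'$ to be the other candidate gives $v_2\ge v(\Pi')>v(\Pi)-6w_d+\epsilon$. The remaining condition $v(\Pi)+3w_d\ge v^*$ follows from (2) if $\Pi=\Pi^*_d$. If $\Pi\neq\Pi^*_d$, it follows from (5), since $v(\Pi)+3w_d\ge\nu(\Pi)+3w_d\ge b(\Pi)$. $\square$

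Now fix a deterministic finite set $\mathcal P$ of policies. For a set $A$ of transition nodes of $\mathcal S$, let $n(A)$ be the number of pairs $(i,s)$ with $s\in A\cap\mathcal T_i$ and $i\le m(s)$. Its mean is $\mu(A):=\sum_{s\in A}p(s)m(s)$. Let $L(A)$ be the largest number of nodes of $A$ that one sample tree can contain.

**Lemma 5.** *For $\lambda>0$, with probability at least $1-e^{-\lambda}$ we have $n(A)\le\big(\mu(A)+\lambda L(A)\big)/\ln2$.*

*Proof.* We may assume $L:=L(A)>0$. Write $n(A)=\sum_iZ_i$, where $Z_i\in[0,L]$ is the contribution of $\mathcal T_i$. The $Z_i$ are independent, and $2^z\le1+z$ on $[0,1]$, so

$$\mathbb E\,2^{n(A)/L}\le\prod_i\big(1+\mathbb EZ_i/L\big)\le e^{\mu(A)/L}.$$

Apply Markov's inequality at the level $e^{\mu(A)/L+\lambda}$. $\square$

Let $n_{\mathcal P}$ denote $n(A)$ when $A$ consists of all transition nodes of $\mathcal S$. This is the number of distinct samples in the trajectories of the policies in $\mathcal P$.

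**Lemma 6.** *With probability at least $1-\delta$, we have $n_{\mathcal P}\le\Phi(\mathcal P)$.*

*Proof.* Put $C(A):=(\mu(A)+\Lambda L(A))/\ln2$, which is subadditive in $A$. Since $1+\frac38<2\ln2$,

$$L(A)\le g\ \text{ and }\ \mu(A)\le gx\quad\Longrightarrow\quad C(A)\le2g\max\{x,\tfrac83\Lambda\}.\tag{6}$$

In particular, $C(\{s\})\le2p(s)m(s)$ for every heavy transition node $s$.

For $s\in\mathcal S^*$, let $A_s$ be the set of light transition nodes whose lowest heavy ancestor is $s$. Only the first $m(s)$ trees contribute to $n(A_s)$. A tree meets $A_s$ only if it contains a light child of $s$, which has probability at most $p^\circ(s)$, and it then contains at most $G(s)$ nodes of $A_s$. This has two consequences.

- If $B(s)>0$, then (6) with $g=G(s)$ and $x=p^\circ(s)m(s)$ gives $C(A_s)\le B(s)G(s)$.
- If $B(s)=0$, then $\mathbb P[n(A_s)>0]\le p^\circ(s)m(s)\le\delta/(2\mathcal N)$.

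Let $A$ consist of the heavy transition nodes and all the sets $A_s$ with $B(s)>0$. Subadditivity gives $C(A)\le\Phi(\mathcal P)$. Since $|\mathcal S^*|\le\mathcal N$, we have $n_{\mathcal P}=n(A)$ except with probability $\delta/2$. By Lemma 5, $n(A)\le C(A)$ except with probability $e^{-\Lambda}\le\delta/2$. $\square$

*Proof of Theorem 2.* On $\mathcal E$, the returned action is $\epsilon$-optimal and Lemma 4 applies. Intersect $\mathcal E$ with the event of Lemma 6, taking $\mathcal P=\mathcal P^\epsilon$ for (a) and $\mathcal P=\mathcal P^\epsilon_+$ for (b). $\square$

**Remark 7.** One may instead read the bound of [1] as having $B(s)=0$ at action nodes. The two readings agree when no heavy action node has a light child. Otherwise, no term accounts for the sets $A_s$ of action nodes $s$. Split these sets into singletons in the proof above. By (6), each singleton has $C\le6\Lambda$, so Theorem 2 holds in this reading after adding $6\Lambda$ for each such node.

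Some addition is necessary. For $N=1$, $K_0=3$, $\gamma=1/2$ and $\epsilon=10$, the set $\mathcal P^\epsilon_+$ consists of the three policies of depth 1, and $m_1=\lceil\frac12\ln(3/\delta)\rceil<\frac83\Lambda$. The sum (3) would be $0$ without our convention on the root, and $2m_1$ without the term $B$ at the root, whereas StOP draws $3m_1$ samples.

## C Proof of Corollary 3 and the worst case bound

*Proof of Corollary 3.* Take $\mathcal P=\mathcal P^\epsilon$. Let $n'$ count the pairs $(i,s)$ where $s$ is a transition node of $\mathcal S\cap\mathcal T_i$ and $i\le\rho m(s)$. Splitting the indices $i$ by their residue modulo $\rho$ writes $n'$ as a sum of $\rho$ copies of $n_{\mathcal P}$. By Lemma 6, $n'\le\rho\Phi(\mathcal P^\epsilon)$ except with probability $\rho\delta$.

Step 1 draws $K_0m_1$ samples. On $\mathcal E$, any later sample $(i,s)$ is drawn for a child of some $\Pi\in\mathcal P^\epsilon$ of depth $d<d^*$. Then $i\le\rho m_d$, and either $s$ or the transition node preceding it lies in $\Pi$. Each pair counted by $n'$ thus accounts for itself and at most $K$ other samples. This proves the bound.

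If the $K_j$ are nonincreasing, then $N^d\ln K_d\le N\ln(1/\delta_d)$, so $\ln(1/\delta_{d+1})\le(1+N)\ln(1/\delta_d)$. Also $\gamma^{-d-1}-1\le(1+1/\gamma)(\gamma^{-d}-1)$ for $d\ge1$. These two inequalities justify the stated value of $\rho$. $\square$

**Worst case.** Fix $K,N,\gamma,\delta$, and let $D=d^*+O(1)$ bound the depths in $\mathcal P_+^\epsilon$. Since $\mathcal N\le|\mathcal S|$, we have $\Lambda=O(D)$. Every heavy node satisfies $p(s)m(s)\ge1$ and $p^\circ(s)\le Kp(s)$, so $B(s)=O(D\,p(s)m_D)$.

Moreover, $G(s)\le DK^{D-d(s)}$, and the values $p(s)$ at depth $j$ sum to at most $2K^j$. Hence $\Phi(\mathcal P_+^\epsilon)=O(D^3K^Dm_D)$. Since $m_D=O(DN^D/\epsilon^2)$, it follows that $\kappa\le KN$.
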